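# Calibration infinitely often by a team of deterministic forecasters

Claude

*Autonomous unpublished manuscript*

## Summary

Can Nature keep several deterministic forecasters miscalibrated for ever? She can do so to one forecaster. This paper shows that, with two states of nature, she cannot always do so to two. There is a pair of forecasters such that, on every sequence, one of them has calibration score at most $(\log t)^{-2}$ at infinitely many times $t$. Under a mild regularity condition, an integral test decides exactly which rates a pair can attain in this sense. A team of $N\ge3$ forecasters can attain the rate $\exp\{-c(\log t)^{1/2}\}$ if $c<4\{\log(N-1)\}^{1/2}$, and cannot if $c$ exceeds this value. With three or more states the answer is reversed: for any countable team there is a sequence on which each member's score is eventually bounded away from zero.

*Some key words:* Brier score; Calibration; Integral test; Prescient adversary; Worst case.

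## 1. Introduction

A forecaster is well calibrated if the probabilities he announces agree in the long run with the observed frequencies (Dawid, 1982). Oakes (1985) and Dawid (1985) showed that no deterministic forecaster is well calibrated on every sequence. Nature has only to make it rain when the announced probability is at most one half. The failure she produces is permanent, since the calibration score is then at least $1/4$ at every time.

Foster & Vohra (1998) escaped this conclusion by randomising. In their introduction they mention another escape, which they attribute to Schervish (1985): Nature should find it harder to discredit many forecasters at once. This paper takes up that suggestion. We ask how many deterministic forecasters can be made to suffer the permanent failure of Oakes's example on a single sequence.

Temporary failure is easy to arrange. Nature can turn on each member of a countable team in rotation, for longer and longer spells, so that nobody's score converges to zero. Schervish (1985) showed that every forecaster fails on uncountably many sequences, and Belot (2013) that failure is topologically typical. V'yugin (2008) constructed sequences on which all computable forecasters fail a suitable checking rule. Failure in these results requires only infinitely many bad times. It leaves open whether one forecaster can recover while Nature is busy with another.

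Positive results for deterministic forecasters have changed the test. Kakade & Foster (2008) and Foster & Hart (2018) smooth it, while Gupta & Ramdas (2022) let the forecaster name two nearby probabilities and score the more favourable one in each period. Here the test is unchanged, and each forecaster is judged on his own complete record.

We find that, with two states, a second forecaster destroys the permanence of Oakes's example, and a third greatly speeds the recovery. We determine the attainable rates in both cases. With three states, countably many forecasters are not enough. Thus the number of states, which does not affect the existence of calibrated randomised forecasts, decides our question.

Nature's strategies borrow two ideas from Qiao & Valiant (2021). An error cannot be repaired while the true probabilities stay on one side of it, so errors can be preserved by bisection; and an error can be frozen by playing an extreme probability. These ideas underlie recent work on randomised forecasts at a fixed horizon (Dagan et al., 2024; Noarov, 2026). The new difficulty is that old errors are diluted as time passes. Nature must renew them indefinitely, without letting any score pass near zero on the way.

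## 2. Notation and definitions

Until § 7 there are two states, and $X_t\in\{0,1\}$ is the outcome in period $t$. Write $\bar X_t$ for the average of the first $t$ outcomes. A forecaster $F$ is any function that assigns a forecast $f_t\in[0,1]$ to each history $X_1,\ldots,X_{t-1}$. Let
$$
n_t(p)=\sum_{s\le t}I(f_s=p),\qquad e_t(p)=\sum_{s\le t}(X_s-p)I(f_s=p).
$$
The calibration score, as in Foster & Vohra (1998), is
$$
C_t=C_t(F,X)=\frac1t\sum_p\frac{e_t(p)^2}{n_t(p)},
$$
where the sum is over the forecasts used so far.

We need three elementary properties. First, by the Cauchy–Schwarz inequality,
$$
tC_t^{1/2}\ge\sum_p|e_t(p)|. \tag{1}
$$
Secondly, $e^2/n\ge4\eta(\pm e-\eta n)$ for every $\eta>0$. Hence, for any set $B$ of forecasts and either choice of sign,
$$
tC_t\ge4\eta\sum_{s\le t}\{\pm(X_s-f_s)-\eta\}I(f_s\in B). \tag{2}
$$
The right-hand side is the Brier regret from shifting the forecasts in $B$ by $\pm2\eta$; compare Theorem 3 of Foster & Vohra (1998). Thirdly, $tC_t$ is subadditive, again by Cauchy–Schwarz. If time is cut into blocks, $tC_t$ is at most the sum of the same quantity computed within each block. No block contributes more than its length.

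## 3. Rules of the game

*Rule* 1. The statistician appoints a team of deterministic forecasters, and a target rate $\psi(t)>0$ is fixed.

*Rule* 2. In each period Nature sees every member's forecast and then chooses the outcome.

*Rule* 3. The statistician wins if some member has $C_t\le\psi(t)$ for infinitely many $t$.

**Definition** (*Attainment*). *A team attains $\psi$ if the statistician wins with it on every sequence $X$.*

Call $\psi$ *regular* if it decreases to zero and, for some $\kappa\in(0,1)$, satisfies $\psi(t^2)\ge\kappa^2\psi(t)$ for all large $t$. Iterating this inequality shows that a regular $\psi$ eventually exceeds a negative power of $\log t$.

**Theorem 1.** *Suppose there are two states and $\psi$ is regular. Some team of two attains $\psi$ if and only if*
$$
\int^\infty\frac{\psi(t)^{1/2}}{t\log\{1/\psi(t)\}}\,dt=\infty. \tag{3}
$$
*When* (3) *holds, there is an infinite team, none of whose members looks at the data, in which every pair attains $\psi$.*

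Thus a pair can attain $(\log t)^{-2}$, but cannot attain $(\log t)^{-2}(\log\log t)^{-a}$ for any $a>0$. In the infinite team, Nature can keep at most one member permanently miscalibrated.

**Theorem 2.** *Suppose there are two states. Let $N\ge3$ and $\psi(t)=\exp\{-c(\log t)^{1/2}\}$, where $c>0$. If $c<4\{\log(N-1)\}^{1/2}$, some team of $N$ attains $\psi$. If $c>4\{\log(N-1)\}^{1/2}$, no team of $N$ does.*

**Theorem 3.** *Suppose the number of states is finite and at least three. For any forecasters $F_1,F_2,\ldots$ there is a sequence $X$ such that $\liminf_tC_t(F_i,X)>0$ for every $i$.*

To show that a bad sequence exists, we let Nature choose a probability $q_t$ as a function of the past and draw $X_t$ with that conditional mean. The forecasts $f_t$ are themselves functions of the past, so $q_t$ may depend on them. The following lemma lets us calculate with $q_t$ in place of $X_t$.

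**Lemma 1.** *Let $\Theta_t$ be nonrandom sets of real numbers whose sizes grow at most polynomially in $t$. Almost surely, for all large $t$, all $\theta\in\Theta_t$ and all members of a finite team, the sums*
$$
\sum_{s\le t}(X_s-q_s)I(f_s\le\theta),\qquad\sum_{s\le t}(X_s-q_s)I(f_s>\theta)
$$
*are at most $t^{2/3}$ in absolute value.*

*Proof.* For fixed $\theta$, each sum is a martingale with increments bounded by 1. By Azuma's (1967) inequality it exceeds $t^{2/3}$ in absolute value with probability at most $2\exp(-t^{1/3}/2)$. Apply the Borel–Cantelli lemma. □

In §§ 4 and 5 we write $\delta=\psi^{1/2}$ and $h(x)=x/\log(1/x)$. The function $h$ is increasing on $(0,1)$, and (3) says that $\int^\infty h\{\delta(t)\}\,dt/t$ diverges.

## 4. A leapfrog argument

A forecaster who has announced $p$ for long enough is nearly calibrated whenever $\bar X_t$ is near $p$. He therefore acts as a barrier that the running frequency must not cross. While he stands guard, his partner sets up a new barrier slightly higher. The manoeuvre resembles the way two searchers clear a path in graph searching (Seymour & Thomas, 1993).

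**Lemma 2.** *Suppose $\psi$ is regular and satisfies* (3). *For every sufficiently large $T_0$ there are two fixed lists of forecasts, covering a finite interval $(T_0,T']$, with the following property. Whatever the outcomes and the earlier forecasts, one of two forecasters who use these lists has $C_t\le\psi(t)$ at some $t\in(T_0,T']$.*

*Proof.* Put $p_0=0$ and define
$$
\eta_n=\kappa\delta(T_n),\qquad T_{n+1}=\lceil16/\eta_n^2\rceil T_n,\qquad p_{n+1}=\min(1,p_n+\eta_n/2).
$$
If $T_0$ is large, regularity gives $1/T_n<\eta_n$ and $T_{n+2}\le T_n^2$. In particular $\delta(t)\ge\eta_n$ for $T_n\le t\le T_{n+2}$. Also
$$
\int_{T_n}^{T_{n+1}}h\{\delta(t)\}\frac{dt}t\le h\{\delta(T_n)\}\log\lceil16/\eta_n^2\rceil=O(\eta_n).
$$
Hence $\sum\eta_n=\infty$, and $p_m=1$ for some $m$. Let $T'=T_{m+2}$.

For $n\le m$, the forecast $p_n$ is announced throughout $(T_n,T_{n+2}]$, by the first forecaster if $n$ is even and by the second if $n$ is odd. Forecasts not specified by this rule are $1/2$.

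Let $T_{n+1}\le t\le T_{n+2}$. The forecaster concerned has announced $p_n$ in all but at most $T_n$ periods. The frequency of ones in the periods when he did so is within $T_n/t$ of $\bar X_t$. His score therefore satisfies $C_t\le(|\bar X_t-p_n|+T_n/t)^2+T_n/t$, which gives
$$
C_t^{1/2}\le|\bar X_t-p_n|+2(T_n/t)^{1/2}\le|\bar X_t-p_n|+\eta_n/2.
$$

If the conclusion fails, then $|\bar X_t-p_n|>\eta_n/2$ throughout $[T_{n+1},T_{n+2}]$. Since $\bar X_t$ moves by less than $\eta_n$ in one period, $\bar X_t-p_n$ has constant sign on this interval. The sign is positive for $n=0$. If it is positive for $n$, then $\bar X_{T_{n+2}}>p_n+\eta_n/2\ge p_{n+1}$, so it is positive for $n+1$. We conclude that $\bar X_{T'}>p_m=1$, which is impossible. □

Now apply Lemma 2 on successive intervals, assigning infinitely many of them to each pair from an infinite team. Members who are not assigned to an interval forecast $1/2$ during it. This proves the positive assertions of Theorem 1.

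## 5. Constructing a sequence that defeats two forecasters

Suppose that the integral in (3) converges, and fix two forecasters. For either of them, and for $a\le b$, define
$$
D_t(a,b)=\sum_{s\le t}(q_s-f_s)I(f_s\le a)+\sum_{s\le t}(f_s-q_s)I(f_s>b).
$$
For the thresholds that Nature uses, (1) and Lemma 1 will give
$$
tC_t^{1/2}\ge D_t(a,b)-2t^{2/3}. \tag{4}
$$

Nature will attack one forecaster at a time. If the other forecasts far from the point of attack, he accumulates errors as well. If he forecasts near it, she uses those periods to give her target a very large error, which lasts long enough for her to change targets.

*Step sizes.* Choose a large $\tau_1$ and put
$$
d_n=10\delta(\tau_n),\qquad\tau_{n+1}=0.4\,\tau_n/d_n\quad(n\ge1),\qquad d_0=d_1.
$$
If $\tau_1$ is large, then $\tau_n$ increases, $\tau_{n+1}\le\tau_n^2$, and
$$
\int_{\tau_n}^{\tau_{n+1}}h\{\delta(t)\}\frac{dt}t\ge h\{\kappa\delta(\tau_n)\}\log\frac1{25\delta(\tau_n)}\ge\frac\kappa2\delta(\tau_n).
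$$
We can therefore choose $\tau_1$ so that $\sum_{n\ge0}d_n\le1/250$.

*Phases.* Phase $n$ occupies $(T_n,T_{n+1}]$, with $T_0=0$. In it one forecaster is the *target* and the other the *bystander*, and the roles alternate from phase to phase. The phase has thresholds $a<\theta<b$, with both gaps at least $2d_n$. In phase 0 these are $1/2-2d_0$, $1/2$ and $1/2+2d_0$.

Call a period *inside* if the bystander's forecast lies in $(a,b]$, and *outside* otherwise. Nature chooses $q_t$ according to Table 1.

Table 1. *Nature's choice of $q_t$ in phase $n$*

| | Target forecasts $\le\theta$ | Target forecasts $>\theta$ |
|---|---|---|
| Inside period | $1$ | $0$ |
| Outside period | $\theta+d_n$ | $\theta-d_n$ |

Let $W_t$ denote the bystander's $D_t(a,b)$. The phase ends at the first $t>T_n$ such that $t\ge\tau_1$ and $W_t\le d_nt/4$. It may last for ever. If it ends, let
$$
G=\sum_{s\le t}(q_s-f_s)I(a<f_s\le b),
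$$
computed for the bystander over the whole history. The next thresholds are
$$
(\theta,\ b,\ b+2d_{n+1})\quad\text{if }G\ge0,\qquad(a-2d_{n+1},\ a,\ \theta)\quad\text{if }G<0.
$$
The gaps remain large enough because $d_n$ is nonincreasing. All thresholds lie in $[0.4,0.6]$ because $\sum d_n\le1/250$.

Two facts follow at once from Table 1. The target's $D_t(\theta,\theta)$ grows by at least $d_n$ in every period. The bystander's $W_t$ grows by at least $d_n$ in every outside period, and is unchanged in inside periods.

**Lemma 3.** *Suppose phase $n$ ends at time $t$. Then the new bystander begins with $W\ge t/10$. The new target begins with $D(\theta',\theta')\ge W_t$, where $\theta'$ is the new middle threshold and $W_t$ is the final value in phase $n$. If $n\ge1$, then $t\ge0.4\,T_n/d_n$.*

*Proof.* We use induction on $n$. For $n\ge1$ we have $T_n/10\le W_t\le d_nt/4$, which proves the last assertion. Thus $T_n\le t/100$, and this also holds for $n=0$.

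Since $W$ starts nonnegative, there are at most $t/4$ outside periods in the phase. Let $m_1$ and $m_0$ count its inside periods with $q_s=1$ and $q_s=0$. Then $m_1+m_0\ge0.74t$, and
$$
-T_n+0.4m_1-0.6m_0\le G\le T_n+0.6m_1-0.4m_0.
$$

If $G\ge0$, the upper bound gives $m_1\ge0.4(m_1+m_0)-T_n\ge0.286t$. Consider the old target's $D_t(\theta,b+2d_{n+1})$. Every period of the phase contributes a nonnegative amount to it, and each of the $m_1$ periods contributes at least $0.4$. It is therefore at least $0.4m_1-T_n\ge t/10$. The old bystander has $D_t(b,b)=W_t+G\ge W_t$.

If $G<0$, the lower bound gives $m_0\ge0.286t$. In the same way the old target has $D_t(a-2d_{n+1},\theta)\ge t/10$, and the old bystander has $D_t(a,a)=W_t-G\ge W_t$. □

*Completion of the proof of Theorem* 1. Lemma 3 gives $T_n\ge\tau_n$ for $n\ge1$. It also shows that only $O(\log t)$ phases can begin by time $t$. The thresholds are determined by one binary choice per phase, so Lemma 1 applies and (4) holds almost surely for all large $t$.

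If some phase lasts for ever, both forecasters have a statistic $D_t$ that grows linearly, and both scores stay bounded away from zero.

Suppose instead that every phase ends. Throughout a phase $n\ge1$, including its last period, the stopping rule and the monotonicity of $W$ give
$$
W_t\ge W_{t-1}>d_n(t-1)/4\ge d_nt/5.
$$
For $n\ge2$, Lemma 3 then shows that the target has
$$
D_t(\theta,\theta)\ge d_{n-1}T_n/5+d_n(t-T_n)\ge d_nt/5.
$$
Since $d_n/5=2\delta(\tau_n)\ge2\delta(t)$, both forecasters have $C_t^{1/2}\ge2\delta(t)-2t^{-1/3}>\delta(t)$ for all large $t$. □

## 6. Three or more forecasters

### 6.1. The statistician's strategy

Two members can trap the running frequency between them while the other $N-2$ divide the trap into $N-1$ pieces. Write $\nu=\log(N-1)$, and suppose that $c<4\nu^{1/2}$.

The team conducts a sequence of searches. A search begun at time $T_0$ stops at the first later time at which some member has $C_t\le\psi(t)$, and a new search then begins. We start late enough for $t\psi(t)$ to be increasing. It suffices to show that every search stops.

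Put $w_n=(N-1)^{-n}$ and $S_n=T_nw_n^2$, where $T_{n+1}$ is the least integer such that
$$
T_{n+1}\ge2N^2T_n,\qquad T_{n+1}\psi(T_{n+1})\ge17N^2S_n. \tag{5}
$$
Then $S_{n+1}\ge2S_n$ and $S_0=T_0\ge1$.

Let $I_0=[0,1]$. During stage $n$, that is $(T_n,T_{n+1}]$, the members announce the $N$ equally spaced points of an interval $I_n$ of length $w_n$, endpoints included. These points cut $I_n$ into $N-1$ pieces. Let $I_{n+1}$ be a piece containing $\bar X_{T_{n+1}}$. The two members at its endpoints keep their forecasts in the next stage.

We first show that $\bar X_t$ stays in $I_n$ during stage $n$ unless the search stops, so that the rule is well defined. Suppose this has held up to time $T_n$. For a member who announces $p$ in stage $j<n$, the total error in that stage is
$$
T_{j+1}(\bar X_{T_{j+1}}-p)-T_j(\bar X_{T_j}-p),
$$
which is at most $2T_{j+1}w_j$ in absolute value. The stage has length at least $T_{j+1}/2$, so it contributes at most $8N^2S_{j+1}$ in the subadditive bound. Summing, we find that every member satisfies
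$$
T_nC_{T_n}\le S_0+8N^2\sum_{j=1}^nS_j\le16N^2S_n. \tag{6}
$$

Suppose $\bar X_t$ first leaves $I_n$ at a time $t$ in stage $n$; necessarily $n\ge1$. Then $\bar X_t$ is within $1/t$ of an endpoint, which one member has announced throughout $(T_{n-1},t]$. His total error in this block is at most $1+T_{n-1}w_{n-1}\le2T_{n-1}w_{n-1}$ in absolute value, and the block has length at least $T_{n-1}$. By (5) and (6),
$$
tC_t\le16N^2S_{n-1}+4S_{n-1}\le T_n\psi(T_n)\le t\psi(t).
$$
So the search stops.

Now suppose that a search never stops. Then (6) gives
$$
\psi(T_n)<16N^2w_n^2\qquad(n\ge1). \tag{7}
$$
Moreover $T_{n+1}\psi(T_{n+1})\le32N^4S_n$. This follows from (7) if $T_{n+1}=2N^2T_n$, and from the minimality of $T_{n+1}$ otherwise. With $y_n=(\log T_n)^{1/2}$, these two inequalities become
$$
cy_n\ge2\nu n-O(1),\qquad y_{n+1}^2-y_n^2\le cy_{n+1}-2\nu n+O(1).
$$
The second shows that the increments of $y_n$ are bounded. Together with the first, it follows that $v=\limsup y_n/n$ is positive and finite, and that
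$$
y_{n+1}-y_n\le c/2-\nu n/y_n+o(1).
$$
Hence $v\le\limsup(y_{n+1}-y_n)\le c/2-\nu/v$. This gives $c\ge2v+2\nu/v\ge4\nu^{1/2}$, a contradiction. The first half of Theorem 2 is proved.

### 6.2. Nature's strategy

Fix any team of $N$ and any real $M>N-1$. We construct a sequence on which, for some constant $B>0$, every member eventually has
$$
C_t\ge B\exp\{-4(\log M\log t)^{1/2}\}. \tag{8}
$$
Taking $M$ close to $N-1$ then proves the second half of Theorem 2.

Nature keeps track of errors by means of *marks*. A mark on a forecaster has an edge $x$ and a margin $\eta\le1/4$, and is either lower or upper. Its *account* is
$$
A_t=\sum_{s\le t}(q_s-x)I(f_s\le x-\eta)\quad\text{(lower)},\qquad
A_t=\sum_{s\le t}(x-q_s)I(f_s>x+\eta)\quad\text{(upper)}.
$$
For the marks that she uses, (2) and Lemma 1 will give
$$
tC_t\ge4\eta A_t-t^{2/3}. \tag{9}
$$
An interval *respects* a lower mark if it lies in $[x,\infty)$, and an upper mark if it lies in $(-\infty,x]$. An account cannot fall while $q_t$ lies in an interval that respects its mark.

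*Stages.* Choose $\alpha>0$ so that $(N-1)/M+(N-2)2^{N+2}\alpha\le1$. In stage $n$ put
$$
w=w_n=M^{-n}/20,\quad r=w/M,\quad\eta=\alpha w,\quad\lambda=2^{N+2}\eta,\quad L=\lceil T_n/w^2\rceil.
$$
Since $N\ge3$,
$$
(N-1)r+(N-2)\lambda\le w,\qquad(N+1)r+N\lambda\le3w. \tag{10}
$$
The stage occupies $(T_n,T_{n+1}]$. Here $T_0=1$, the first period is played arbitrarily, and $T_{n+1}=T_n+\Lambda L$ for an integer constant $\Lambda$ chosen below.

The stage begins with an interval $J_n=[a,b]$ of length $w$, where $J_0=[0.5,0.55]$. If $n\ge1$, each member also carries one *old* mark from the previous stage, and $J_n$ respects all of these. Nature's task is to give each member a *new* mark with margin $\eta$ and account at least $wL/2$, and to find an interval $J_{n+1}$ of length $r$ that respects the new marks. Until this is done, no old account may fall. She then plays in $J_{n+1}$ for the rest of the stage.

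All probabilities and new edges in the stage will lie in $[a-3w,b+3w]$. These intervals stay within $[0,1]$, since $\sum w_n\le1/10$. A new account is at least $-T_n\ge-wL/2$ when the stage begins, and changes by at most $7w$ in a period.

*Three routines.* To *attack* a member at a point $z$, Nature plays $z+2\eta$ when he forecasts at most $z$, and $z-2\eta$ otherwise. Consider his lower mark with edge $z+\eta$ and his upper mark with edge $z-\eta$. In each period one of their accounts grows by $\eta$ and the other is unchanged. The attack ends when one account is at least $8NwL$, and he is given that mark.

To *bisect* an interval of length $\lambda$ against $k\le N$ members, she attacks the first at its midpoint. She replaces the interval by the part that respects his new mark, and continues with the next member. Each step takes the length from $\ell$ to $\ell/2-\eta$. By the choice of $\lambda$, the length is at least $4\eta$ at every attack. Thus she plays inside the current interval, and the marks already made are preserved. All $k$ edges lie in the original interval.

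To *clear* an interval $[u,u']$ of length at least $(k+1)r+k\lambda$ against $k$ members, she first bisects $[u+r,u+r+\lambda]$ against them. If all the marks are upper, or if $k=0$, she returns $[u,u+r]$. Otherwise she keeps one lower mark and discards the other marks just made. She then clears $[u+r+\lambda,u']$ against the remaining $k-1$ members. By induction, she plays only in $[u,u']$, makes at most $k(k+1)/2$ attacks, and returns a subinterval of length $r$ that respects a new mark on each of the $k$ members.

*The course of a stage.* Clearing $J_n$ against all $N$ members would shrink it by a factor of about $N+1$. To achieve $N-1$, Nature first tries to escape from $J_n$.

(i) She tries to clear $[a-3w,a]$ against all $N$ members, as (10) allows. A member *blocks* a period if his old mark is lower and he forecasts at most $a-\eta$. In a blocked period she suspends the routine and plays $q_t=b$. She abandons the attempt as soon as some member has blocked $L$ periods.

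No old account falls during this attempt. In blocked periods $q_t\in J_n$. In other periods $q_t\le a$, which is harmless to old upper marks, while old lower accounts do not change because their margins exceed $\eta$.

There are at most $NL$ blocked periods, and together they reduce any new account by at most $7NwL$. If the attempt is completed, the new accounts are therefore at least $NwL$, and her task is done.

If it is abandoned, she gives a member who blocked $L$ periods the lower mark with edge $a$ and margin $\eta$. Each period that he blocked added $w$ to its account, and the other periods of the stage added nothing. The account is thus at least $wL/2$.

(ii) If (i) is abandoned, she tries in the same way to clear $[b,b+3w]$. A member now blocks if his old mark is upper and he forecasts more than $b+\eta$, and in a blocked period she plays $q_t=a$. Since $q_t\ge a$ throughout, the mark given at the end of (i) is preserved.

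Again no old account falls. Either her task is done, or some member blocks $L$ periods and receives the upper mark with edge $b$ and margin $\eta$. The account of this mark did not fall during (i), where $q_t\le b$, so it is at least $wL/2$.

(iii) If both attempts are abandoned, the two blockers are different members, because their old marks are of different kinds. The interval $J_n$ respects both of their new marks. She clears $J_n$ against the other $N-2$ members, as (10) allows, and her task is done.

*Duration.* Suppose an attack begins $m$ periods into the stage. The sum of its two accounts starts at no less than $-wL-7wm$. It loses at most $7NwL$ in blocked periods, and gains $\alpha w$ in every other period. The attack has ended once the sum reaches $16NwL$, so it lasts $O(L+m)$ periods, with a constant depending only on $N$ and $\alpha$. The number of attacks in a stage is bounded in terms of $N$. Hence her task is done within $\Lambda L$ periods, for a constant $\Lambda$ independent of $n$.

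*The resulting scores.* We have
$$
\log(T_{n+1}/T_n)=2n\log M+O(1),\qquad\log T_n=n^2\log M+O(n). \tag{11}
$$
Given $J_n$, the marks considered in stage $n$ and the interval $J_{n+1}$ have a bounded number of possible values. So only $e^{O(n)}$ thresholds can arise by stage $n$. By (11), Lemma 1 applies, and (9) holds almost surely for all large $t$.

A new mark in stage $n$ has $4\eta A_t\ge2\alpha w^2L\ge2\alpha T_n$. At every time in stage $n\ge1$, each member therefore has an old or a new mark with $4\eta A_t\ge2\alpha T_{n-1}$. Since $T_{n+1}^{2/3}=o(T_{n-1})$, we obtain, for large $n$,
$$
C_t\ge\alpha T_{n-1}/T_{n+1}=\exp\{-4n\log M-O(1)\}.
$$
Finally, $t\ge T_n$ and (11) give $n\le(\log t/\log M)^{1/2}+O(1)$. This proves (8) and completes the proof of Theorem 2. □

## 7. Forecasting with more than two states

Suppose there are $K\ge3$ states. Outcomes are now unit vectors, forecasts are probability vectors, and $e_t(p)^2$ is replaced by $\|e_t(p)\|^2$ in the definition of $C_t$. Inequality (1) holds with norms in place of absolute values.

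Nature now has two coordinates to work with. She can hold one fixed, to preserve an old error, while she creates a new error in the other. The remaining problem is to do this for infinitely many forecasters at once.

For $k=1,2$, let $x_t^k$ and $g_t^k$ be the $k$th coordinates of the outcome and the forecast, each reduced by $1/K$. Nature chooses $q_t=(q_t^1,q_t^2)$ with $|q_t^k|\le1/(2K)$. She draws states 1, 2 and 3 with probabilities
$$
1/K+q_t^1,\qquad1/K+q_t^2,\qquad1/K-q_t^1-q_t^2,
$$
and each other state with probability $1/K$. Then $x_t^k$ has conditional mean $q_t^k$, and $|q_t^k-g_t^k|\le1$.

A *plan* assigns to every history a point $q_t$ and a *label* $(k_t,\theta_t)$ such that $q_t^{k_t}=\theta_t$. It has *type* $(r,\Theta,m)$, where $\Theta\subset[-r,r]$ is finite, if on every outcome sequence:

- $q_t\in[-r,r]^2$ and $\theta_t\in\Theta$ for all $t$;
- for every $T>0$, at most $m$ periods in $(T,2T]$ have a label different from that of the preceding period.

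The points of $\Theta$ cut the real line into *cells*, open on the left and closed on the right. Given a plan and a forecaster, define
$$
E_t(k,H)=\sum_{s\le t}(q_s^k-g_s^k)I(g_s^k\in H),\qquad Z_t=\sum_{k=1}^2\sum_H|E_t(k,H)|,
$$
where $H$ ranges over the cells. These quantities use the plan's own values of $q_s$, whether or not the outcomes were drawn from them.

**Lemma 4.** *Take a plan of type $(r,\Theta,m)$, a forecaster, and numbers $r'\in(r,1/(2K)]$, $\gamma>0$ and $T^*$. There are a constant $\beta>0$ and a new plan, of type $(r',\Theta\cup\{-r',r'\},4m+6)$, such that on every outcome sequence:*

(a) *the two plans agree up to time $T^*$ and, for every $t$, differ in at most $\gamma t$ of the first $t$ periods;*

(b) *under the new plan, $Z_t\ge\beta t$ for all large $t$.*

*Proof.* All sums and cells below refer to the new plan. For $\theta\in\Theta$, let $D_t(k,\theta)$ be the sum of $E_t(k,H)$ over the cells to the left of $\theta$, minus the sum over those to the right. Then $|D_t(k,\theta)|\le Z_t$.

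A period with $q_t^k=\theta$ does not decrease $D(k,\theta)$. To *raise* $D(k,\theta)$ means to choose $q_t^k=r'$ if $g_t^k\le\theta$, and $q_t^k=-r'$ otherwise. This increases it by at least $r'-r$.

Let $\varepsilon\in(0,1)$ be a small constant. The new plan copies the old one except during interruptions. An interruption is triggered at the end of period $S$ if none is in progress, $S\ge\max(T^*,6/\varepsilon)$, and $Z_S\le\varepsilon S$. Let $(k,\theta)$ be the old plan's label in period $S$, and let $(j,H)$ maximise $|E_S(j,H)|$.

*First leg.* Hold $q^j$ at $r'$ if $E_S(j,H)\ge0$, and at $-r'$ otherwise. Meanwhile raise $D(3-j,\theta)$ until it exceeds $2\varepsilon S$.

*Second leg.* This is needed only if $k=j$. Hold $q^{3-j}$ at $\theta$, and raise $D(j,\theta)$ until it exceeds $2\varepsilon S$.

In each leg the label records the coordinate held and its value. In either case the interruption ends with $D(k,\theta)>2\varepsilon S$.

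The first leg lasts at most $\ell=1+3\varepsilon S/(r'-r)$ periods, and the second at most $1+(3\varepsilon S+\ell)/(r'-r)$. So the interruption lasts at most $B\varepsilon S$ periods, where $B$ depends only on $r'-r$. Choose $\varepsilon$ so that
$$
2(m+1)B\varepsilon\le\min(\gamma,1).
$$
The interruption then ends at a time $t\le2S$, with $Z_t>\varepsilon t$.

Let $S^+$ be the next trigger time. If $S^+\le2S$ and the old label is constant on $[S,S^+]$, then $Z_{S^+}\ge D_{S^+}(k,\theta)>2\varepsilon S\ge\varepsilon S^+$, which is impossible. Therefore any interval $(T,2T]$ contains at most $m+1$ trigger times.

At most $m+2$ interruptions can affect the labels in such an interval, and each adds at most three changes. This gives the stated type. Summing over the intervals $(2^{-i-1}t,2^{-i}t]$ shows that at most $2(m+1)B\varepsilon t\le\gamma t$ of the first $t$ periods belong to interruptions. This proves (a).

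For (b), note that $Z_t>\varepsilon t$ at all large times other than trigger times and times within interruptions. Since $Z$ changes by at most 2 in a period, every trigger time $S$ after the first has
$$
Z_S>\varepsilon(S-1)-2\ge\varepsilon S/2.
$$
Hence $|E_S(j,H)|\ge\varepsilon S/(2Q)$, where $Q$ is the number of terms in $Z$.

This quantity does not decrease during the first leg. Indeed, if $E_S(j,H)>0$, then $H$ is not the cell $(r',\infty)$, whose sum is never positive. So playing $r'$ adds only nonnegative terms. If $E_S(j,H)<0$, then $H$ is not the cell $(-\infty,-r']$, whose sum is never negative. So playing $-r'$ adds only nonpositive terms.

During the second leg, $Z_t\ge D_t(3-j,\theta)>2\varepsilon S$. Since $t\le2S$ throughout the interruption, (b) holds with $\beta=\varepsilon/(4Q)$. □

*Proof of Theorem* 3. Take $0=r_0<r_1<\cdots<1/(2K)$. Plan 0 always chooses $q_t=(0,0)$, with label $(1,0)$. Obtain plan $i$ and the constant $\beta_i$ by applying Lemma 4 to plan $i-1$ and forecaster $F_i$, with $r'=r_i$, $T^*=i$ and
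$$
\gamma_i=2^{-i-3}\min(1,\beta_1,\ldots,\beta_{i-1}).
$$
The choice in any given period is the same in all sufficiently late plans. Nature draws the outcomes using this limiting choice.

Fix $i$. The limiting choices differ from those of plan $i$ in at most $t\sum_{j>i}\gamma_j\le\beta_it/8$ of the first $t$ periods. Substituting them into the $Z_t$ of plan $i$ and forecaster $F_i$ changes it by at most $\beta_it/4$. There are finitely many cells, so Azuma's inequality shows that a further substitution of $x_s^k$ for $q_s^k$ changes it by $o(t)$ almost surely. By (1), almost surely for all large $t$,
$$
\frac{\beta_it}2\le\sum_{k=1}^2\sum_H\Big|\sum_{s\le t}(x_s^k-g_s^k)I(g_s^k\in H)\Big|\le2t\,C_t(F_i,X)^{1/2}.
$$
A countable intersection of almost sure events is nonempty, and any sequence in it proves the theorem. □

## 8. Discussion

With two states, Schervish's suggestion is correct in a strong form. In a suitable infinite team, Nature can permanently discredit only one member. With three states it fails in an equally strong form. In particular, there is a sequence of three states on which every computable forecaster has $\liminf C_t>0$, whereas no binary sequence has this property.

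The results also bear on randomising only before the first move. With two states, a single toss of a fair coin between the forecasters of § 4 gives $\liminf C_t=0$ with probability at least one half on every fixed sequence. A uniform choice among $N$ members of the infinite team raises this to $1-1/N$. With three states, every mixture of countably many deterministic forecasters has probability zero of achieving it on some fixed sequence.

Calibration infinitely often is a weak guarantee. The successful member depends on the data, and his successes may be far apart. The forecasters of § 4 do not even look at the outcomes, and we do not propose them for practical use. They show that the permanent failure in Oakes's example depends on there being only one forecaster, or more than two states.

Two questions remain. Theorem 2 does not cover the critical value $c=4\{\log(N-1)\}^{1/2}$, where one would hope for an integral test like (3). Also, the lower bounds in Theorem 3 shrink very rapidly with $i$, and we do not know their best possible order.

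## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19**, 357–67.

Belot, G. (2013). Failure of calibration is typical. *Statist. Prob. Lett.* **83**, 2316–8.

Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R. & Okoroafor, P. (2024). Breaking the $T^{2/3}$ barrier for sequential calibration. arXiv:2406.13668.

Dawid, A. P. (1982). The well-calibrated Bayesian. *J. Am. Statist. Assoc.* **77**, 605–13.

Dawid, A. P. (1985). The impossibility of inductive inference. *J. Am. Statist. Assoc.* **80**, 340–1.

Foster, D. P. & Hart, S. (2018). Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games Econ. Behav.* **109**, 271–93.

Foster, D. P. & Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* **85**, 379–90.

Gupta, C. & Ramdas, A. (2022). Faster online calibration without randomization: interval forecasts and the power of two choices. arXiv:2204.13087.

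Kakade, S. M. & Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *J. Comp. Syst. Sci.* **74**, 115–30.

Noarov, G. (2026). Optimal sequential calibration. arXiv:2612.31356.

Oakes, D. (1985). Self-calibrating priors do not exist. *J. Am. Statist. Assoc.* **80**, 339.

Qiao, M. & Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. In *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing*. arXiv:2012.03454.

Schervish, M. J. (1985). Comment on paper by Oakes. *J. Am. Statist. Assoc.* **80**, 341–2.

Seymour, P. D. & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *J. Combin. Theory* B **58**, 22–33.

V'yugin, V. V. (2008). On sequences with non-learnable subsequences. arXiv:0806.4341.
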